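# Quasi-Concave Lagrangeans Without Differentiability: The Exact Law of Increments at Transversal Points

Claude

*Autonomous unpublished manuscript*

**1.1** When Hurwicz [6] carries Slater's saddle-point theorem [10] over to general linear spaces, he points out that Slater uses no derivatives and postulates less than concavity. Hurwicz keeps the first feature and gives up the second, regarding the loss as slight. But the two are connected. A continuous concave function on an open set is locally Lipschitzian and has one-sided derivatives in all directions. Once concavity is assumed, a good deal of differentiability is therefore present. We ask how much is present under Slater's postulate.

We answer this at the points where two Lagrangeans are independent in an ordinal sense, defined in 1.4. There the increments over a distance $r$ have the order

$$r\exp\int_0^{\log(1/r)}\epsilon(\ell)\,d\ell,\qquad\text{where}\quad\int_0^\infty\epsilon(\ell)^2\,d\ell<\infty ,$$

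and every square-integrable $\epsilon$ occurs. Near such points the functions satisfy a Hölder condition of every order below one. Yet they need not be Lipschitzian on any open set, and need not have directional derivatives.

**1.2** Let $\mathfrak X$ and $\mathfrak Z$ be normed linear spaces, $X\subseteq\mathfrak X$ an open convex set, and $P_z\subseteq\mathfrak Z$ a convex cone. The problem is to maximize a continuous $f:X\to\mathbb R$ subject to $g(x)\in P_z$, where $g:X\to\mathfrak Z$ is continuous. As in [6], $g$ is *Slater-regular* if one of its values is interior to $P_z$. We write $z^*\ge0$ when the continuous linear functional $z^*$ is non-negative on $P_z$. The Lagrangeans form the convex cone

$$L=\{\,yf+z^*\circ g:\ y\ge0,\ z^*\ge0\,\}.$$

We take Slater's postulate in the following form: *every $h\in L$ is quasi-concave*, i.e., all sets $\{h\ge c\}$ are convex.

**1.3** The postulate has since been studied, with signs reversed, as $*$-quasiconvexity [7] and natural quasiconvexity [11]. The earlier results bearing on our question are of two kinds.

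First, a quasi-concave function of finitely many variables is differentiable almost everywhere (Crouzeix [4]). No modulus of continuity can accompany this theorem, since every monotone function of one variable is quasi-concave.

Second, additional structure may restore concavity. A function all of whose linear perturbations are quasi-concave is concave; see [3] for this result of Crouzeix and for small perturbations. In an additively separable quasi-concave sum of non-constant terms, all terms but at most one are concave (Debreu and Koopmans [5]). Ararat, Bilir and Mastrogiacomo [1] use this to show that naturally quasiconvex conditional risk measures are convex, under continuity and locality conditions.

We assume no such structure. We know of no earlier modulus of continuity derived from Slater's postulate in this generality.

**1.4** Call $x_0\in X$ *transversal* if there are $h_1,h_2\in L$ and $x_1,x_2,x_3\in X$, with $x_0$ strictly between $x_1$ and $x_2$, such that

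$$h_1(x_1)>h_1(x_0),\qquad h_2(x_2)>h_2(x_0),\tag{1'}$$

$$h_1(x_3)>h_1(x_0),\qquad h_2(x_3)>h_2(x_0).\tag{1''}$$

That is, the two Lagrangeans conflict along some line, but some other point improves both. The transversal points form an open set. They include every point at which two members of $L$ happen to have linearly independent gradients.

Neither condition can be omitted from what follows. Let $\varphi$ be any continuous strictly increasing function of one coordinate. The pair $f=\varphi$, $g=-\varphi$ satisfies Slater's postulate and (1'). The pair $f=g=\varphi$ satisfies the postulate and (1''). We make no assertion about points which are not transversal.

**2.** We state all the results before turning to proofs. The notation $a\asymp b$ means that $a/b$ lies between two positive constants.

**Theorem 1.** *Assume:*

(A) *$\mathfrak X$, $\mathfrak Z$ are normed, $X\subseteq\mathfrak X$ is open and convex, and $P_z\subseteq\mathfrak Z$ is a convex cone.*

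(B) *$f$ and $g$ are continuous.*

(C) *Every member of $L$ is quasi-concave.*

(D) *$x_0$ is transversal, with $h_i$ and $x_i$ as in 1.4.*

*Put $v=x_1-x_0$ and $\rho(x,r)=h_1(x+rv)-h_1(x)$. Then there are a neighborhood $U$ of $x_0$ and constants $C$ and $0<r_0<1$ such that the following hold for every $x\in U$.*

(I) *For $0<r\le r_0$, $\|x'-x\|\le r$ and $h=yf+z^*\circ g\in L$,*

$$|h(x')-h(x)|\le C\,(y+\|z^*\|)\,\rho(x,r).$$

(II) *There is a function $\epsilon_x$ with $\int_0^\infty\epsilon_x^2\le C$ such that, for $0<r\le r_0$,*

$$C^{-1}\rho(x,r)\ \le\ r\exp\int_0^{\log(1/r)}\epsilon_x\ \le\ C\rho(x,r).$$

(III) *For each $h\in L$ there is a number $d_x(h)$ such that, for all $s>0$,*

$$\lim_{r\downarrow0}\frac{h(x+srv)-h(x)}{\rho(x,r)}=s\,d_x(h).$$

Thus a derivative in the direction $v$ exists once the divisor $r$ is replaced by $\rho(x,r)$. The next theorem shows that (II) describes the possible divisors completely, up to bounded factors.

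**Theorem 2.** *Let $n\ge2$ and $\int_0^\infty\epsilon^2<\infty$. There are $f$ and a Slater-regular $g=(g_1,g_2)$ on $\mathbb R^n$, with $P_z$ the non-negative quadrant, which satisfy (A)–(D) at $x_0=0$ and are smooth elsewhere. The origin is the only maximizer of $f$ subject to $g\ge0$, and for small $r$*

$$\rho(0,r)\asymp r\exp\int_0^{\log(1/r)}\epsilon .$$

**Corollary.** *Under (A)–(D), with a suitable constant $C$, for $x\in U$ and $0<r=\|x'-x\|\le r_0$,*

$$|h(x')-h(x)|\le C\,(y+\|z^*\|)\;r\exp\Big(C\sqrt{\log(1/r)}\Big).\tag{2}$$

*The exponent cannot be replaced by any fixed function which is $o\big(\sqrt{\log(1/r)}\big)$, even for $\mathfrak X=\mathbb R^2$.*

The singularities need not be isolated.

**Theorem 3.** *There are real functions $f,g$ on $\mathbb R^2$, with $P_z=[0,\infty)$, satisfying (A)–(C), such that every point of the unit disc is transversal and $f$ is Lipschitzian on no non-empty open set. At all points of the disc outside a set of first category,*

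$$\limsup_{r\downarrow0}\frac{f(x+re_1)-f(x)}{r}=\infty .$$

In particular, on no open set is this $f$ obtained from a concave function by a Lipschitzian change of variables.

## 3. Proof of Theorem 1.

(Note: constants, including those implied by $O$ and $\asymp$, do not depend on $x\in U$, $r$ or $h$. Call $h\in L$ *normalized* if it has a representation with $y+\|z^*\|\le1$. It suffices to treat normalized $h$, and we may suppose $h_1,h_2$ normalized.)

**3.1** Write $x_2=x_0-\mu v$, with $\mu>0$, and $w=x_3-x_0$. The vectors $v,w$ are linearly independent. Otherwise one of $h_1,h_2$ would exceed its value at $x_0$ on both sides of $x_0$, contrary to (C).

**Lemma 1.** *There are $0<\delta<1$ and $M\ge1$ with the following properties. Every $x$ in the open ball $B$ of radius $\delta$ about $x_0$ is transversal, with the points $x+v$, $x-\mu v$, $x+w$. If $\|e\|\le\delta$, then $h_1,h_2$ are non-decreasing in $B$ in the direction $w+e$. Increments in $B$ in the direction $v+e$ satisfy*

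$$\Delta h_1\ge0\ge\Delta h_2,\qquad -M\Delta h_1\le\Delta h\le-M\Delta h_2\tag{3}$$

*for every normalized $h$.*

*Proof.* By continuity, choose $\delta,\eta>0$ so that, for $x\in B$ and $\|e\|\le\delta$,

$$h_1(x+v+e)\ge h_1(x)+\eta,\qquad h_2(x-\mu(v+e))\ge h_2(x)+\eta,$$

$$h_i(x+w+e)\ge h_i(x)+\eta\qquad(i=1,2).$$

We also require that all these points lie in $X$, and that $|f|$ and $\|g\|$ be bounded on them by some $M_0$.

If a quasi-concave $h$ satisfies $h(x+d)\ge h(x)$ for all $x\in B$, then $h(x+sd)\ge h(x)$ for $0\le s\le1$. Hence $h$ is non-decreasing in $B$ in the direction $d$. Take $M=\max(1,2M_0/\eta)$. Apply this observation to $h_1$ and $h+Mh_1$ with $d=v+e$, to $h_2$ and $h+Mh_2$ with $d=-\mu(v+e)$, and to $h_1,h_2$ with $d=w+e$. ∎

**3.2** We shall use three standard facts about $K$-quasiconformal mappings in the plane ([2], Ch. 3; [9], Chs. II and IV). These mappings are one-to-one. They include every smooth one-to-one $H$ with $0<\|DH\|^2\le K\det DH$.

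(Q1) A locally uniform limit of $K$-quasiconformal mappings of a domain is constant or $K$-quasiconformal.

(Q2) A quasiconformal mapping belongs to $W^{1,2}_{\rm loc}$. At almost every point it is differentiable, with positive Jacobian.

(Q3) There is an increasing function $\omega$, depending only on $K$, with $\omega(0+)=0$, such that the following holds. If $H$ is $K$-quasiconformal on a disc, and $p,p',p''$ are distinct points of the concentric disc of half the radius, then

$$\frac{|H(p')-H(p)|}{|H(p'')-H(p)|}\le\omega\left(\frac{|p'-p|}{|p''-p|}\right).$$

The idea of deriving quasiconformality from monotonicity is found in Kovalev [8]. By itself it gives only some Hölder exponent. The exact law will come from Lemmas 3 and 4.

Fix $0<\beta\le\frac12$ and $0<r_1<1$ with

$$2\beta\max(\|v\|,\|w\|)\le\delta,\qquad 4r_1(\|v\|+\|w\|)\le\delta/2.$$

Let $U$ be the ball of radius $\delta/2$ about $x_0$, and fix $x\in U$. We identify $p=(t,u)$ with $x+tv+uw$. The disc $D=\{|p|<4r_1\}$ then lies in $B$.

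**Lemma 2.** *$H=(h_1,h_2)$ is $K$-quasiconformal on $D$, with $K$ depending only on $\beta$ and $M$.*

*Proof.* a. Let $\mathcal K$ be the convex cone of matrices

$$\begin{pmatrix}a_1&c_1\\-a_2&c_2\end{pmatrix},\qquad a_i\ge2\beta|c_i|,\quad c_i\ge2\beta|a_i|,\quad a_1\le Ma_2,\quad a_2\le Ma_1.\tag{4}$$

In a non-zero member of $\mathcal K$ the four numbers $a_i,c_i$ are positive, and their ratios are bounded in terms of $\beta$ and $M$. Its squared norm is therefore at most a constant $K$ times its determinant $a_1c_2+a_2c_1$.

Apply Lemma 1 to the directions $(1,b)$ and $(b,1)$, $|b|\le2\beta$, taking $h=h_1,h_2$ in (3). It shows that $DH\in\mathcal K$ wherever $H$ is differentiable. The same holds for smooth convolutions of $H$ with non-negative kernels, since convolution preserves monotonicity in a given direction.

Add to such a convolution a small positive multiple of the linear map with $a_i=c_i=1$. The derivative of the sum lies in $\mathcal K\setminus\{0\}$, and so does its average along any segment. The sum is thus one-to-one and $K$-quasiconformal on a slightly smaller disc. By (Q1), $H$ is either constant or $K$-quasiconformal on $D$.

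b. Suppose $H$ constant on $D$. Let $[x,x']$ be the longest initial part of $[x,x+v]$ on which $H$ is constant. Then $x'\ne x$ and $x'\ne x+v$. Since $H(x')=H(x)$, the point $x'$ is transversal, with the same points $x+v$, $x-\mu v$, $x+w$.

Lemma 1 and part a therefore apply at $x'$, in the same plane. As $H$ is not one-to-one near $x'$, it is constant near $x'$ in that plane. This contradicts the choice of $x'$. ∎

**3.3** Put $T=h_1-h_2$ and $S=h_1+h_2$, subtracting constants so that both vanish at $x$. On $D$ the mapping $F=(T,S)$ is $K$-quasiconformal.

a. Consider a line in $D$ of slope $b$, $|b|\le\beta$, traversed with $t$ increasing. By (3), $|\Delta S|\le\Delta T$. Since $F$ is one-to-one, $T$ is strictly increasing. Moreover,

$$S\text{ is a concave function of }T\text{ along the line.}\tag{5}$$

For if a chord has slope $s=\Delta S/\Delta T$, then $S-sT$ takes equal values at its ends. Up to a constant, $S-sT$ is $(1-s)h_1+(1+s)h_2\in L$. By (C) it is no smaller between the ends.

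b. For $0<t\le r_1$ and $|\theta|\le\beta$ write $T_\theta(t)=T(t,\theta t)$ and $\tau(t)=T_0(t)$. At these points $T\le|F|\le\sqrt2\,T$. Hence (Q3) gives

$$T_\theta(t)\asymp\tau(t)\asymp\tau(t/2),\qquad T_\theta(t)-T_\theta(t/2)\ge c\,T_\theta(t),\tag{6}$$

with $c>0$. By (3), $\rho(x,t)\le\tau(t)\le(1+M)\rho(x,t)$. The number $\tau(r_1)$ is positive and continuous in $x$. After shrinking $U$ we may assume $\tau(r_1)\asymp1$.

c. Call $p$ *good* if $F$ is differentiable at $p$ with positive Jacobian. For good $p$ and $|b|\le\beta$ put

$$\sigma(p,b)=\frac{S_t+bS_u}{T_t+bT_u},$$

the subscripts $t,u$ denoting partial derivatives. This is the derivative at $T(p)$ of the concave function in (5). By (4) the denominator is at least $(a_1+a_2)/2$, which is comparable with $\|DF\|$. Consequently

$$|\sigma|\le1,\qquad \sigma_b=\frac{\det DF}{(T_t+bT_u)^2}\asymp1,\qquad \sigma_{bb}=O(1).\tag{7}$$

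Call a number $t\in(0,r_1]$ *good* if $(t,\theta t)$ is good for almost all $|\theta|\le\beta$. By (Q2) almost every $t$ is good. We can therefore choose $t_0\in(r_1/2,r_1]$ so that all $t_j=2^{-j}t_0$ are good.

**3.4** For good $t$, with $p=(t,\theta t)$, define

$$\kappa(t,\theta)=\frac{S(p)}{T(p)}-\sigma(p,\theta),\qquad k(t)=\int_{-\beta}^{\beta}\kappa(t,\theta)\,d\theta .$$

By (5), $0\le\kappa\le2$, so $0\le k\le2$. The number $k(t)$ measures how much $F$ bends the rays from $x$ at the scale $t$.

**Lemma 3.** $\sum_{j\ge0}k(t_j)\le C$.

*Proof.* Fix $\theta$ such that all the points $p_j=(t_j,\theta t_j)$ are good. Put $\Theta_j=S(p_j)/T(p_j)\in[-1,1]$. The concave function (5) lies below its tangent at $p_j$, whose slope is $\Theta_j-\kappa(t_j,\theta)$. Thus

$$S(p_{j-1})\le\Theta_jT(p_{j-1})-\kappa(t_j,\theta)\,[T(p_{j-1})-T(p_j)].$$

Dividing by $T(p_{j-1})$ and using (6), we obtain $c\,\kappa(t_j,\theta)\le\Theta_j-\Theta_{j-1}$. Sum over $j\ge1$ and integrate over $\theta$. ∎

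Now fix a Lipschitzian weight $\psi\ge0$, not identically zero, which vanishes outside $[-\beta/2,\beta/2]$. For good $t$ put

$$A(t)=\frac1t\int T_\theta(t)\,\sigma_b\big((t,\theta t),\theta\big)\,\psi(\theta)\,d\theta .$$

By (6) and (7),

$$A(t)\asymp\tau(t)/t.\tag{8}$$

The reason for choosing this average of difference quotients is that it can change only when the rays are bent.

**Lemma 4.** *If $t,t'$ are good and $t/2\le t'<t$, then*

$$|A(t)-A(t')|\le C\,\frac{\tau(t)}t\,\sqrt{k(t)+k(t')}.$$

*Proof.* a. Let $|a|\le\beta t'/2$. We use the lines $s\mapsto(s,bs-a)$, $|b|\le\beta/2$, which narrowly miss $x$. For $s=t'$ and $s=t$ define

$$G(s)=\int\big[S(p)-\sigma(p,b)\,T(p)\big]\,\psi(b)\,db,\qquad p=(s,bs-a).$$

Here $p=(s,\theta s)$ with $\theta=b-a/s\in[-\beta,\beta]$. So $T(p)>0$, and $p$ is good for almost all $b$.

If $\varphi$ is concave and is differentiable at $0<y_1<y_2$, then

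$$[\varphi(y_2)-y_2\varphi'(y_2)]-[\varphi(y_1)-y_1\varphi'(y_1)]\ \ge\ y_1[\varphi'(y_1)-\varphi'(y_2)]\ \ge\ 0.$$

Applying this to (5) on each line, we get

$$G(t')\le G(t).\tag{9}$$

b. Put $\xi=a/s$, so that $b=\theta+\xi$. By (7),

$$S(p)-\sigma(p,\theta+\xi)\,T(p)=T(p)\,\big[\kappa(s,\theta)-\xi\,\sigma_b(p,\theta)+O(\xi^2)\big].$$

Multiply by $\psi(\theta+\xi)$ and integrate over $|\theta|\le\beta$. In the middle term use $\psi(\theta+\xi)=\psi(\theta)+O(|\xi|)$. In view of (6), the result is

$$G(s)=-aA(s)+O\big(\tau(t)\,[k(s)+a^2/t^2]\big).$$

With (9) this yields

$$a\,[A(t)-A(t')]\le C\tau(t)\,\big[k(t)+k(t')+a^2/t^2\big].\tag{10}$$

c. Inequality (10) holds for both signs of $a$. Take $a=\pm(\beta t/8)\sqrt{k(t)+k(t')}$, which is admissible because $k\le2$. If $k(t)+k(t')=0$, divide (10) by $|a|$ and let $a\to0$ from either side. ∎

**3.5 Proof of (I) and (II).**

Let $r_0=\delta r_1/2$, $\|x'-x\|\le r\le r_0$, and $s=r/\delta$. The segments from $x-sv$ to $x'$, from $x'$ to $x+sv$, and from $x$ to $x+sv$ lie in $B$. Each has a direction $v+e$ with $\|e\|\le\delta$. Along them $T$ is non-decreasing and $|\Delta h|\le M\Delta T$, by (3). Passing from $x'$ to $x$ by way of $x+sv$, we find

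$$|h(x')-h(x)|\le2M\,[T(x+sv)-T(x-sv)].$$

By (Q3) the right member is at most $C\tau(r)$. Since $\tau\asymp\rho$, this proves (I).

Next put $\epsilon_j=\log[A(t_j)/A(t_{j-1})]$. By (6), (8) and Lemma 4,

$$\epsilon_j^2\le C\,[k(t_j)+k(t_{j-1})].$$

Lemma 3 now gives $\sum\epsilon_j^2\le C$. Let $\epsilon_x(\ell)=\epsilon_j/\log2$ for $\log(1/t_{j-1})\le\ell<\log(1/t_j)$, and let $\epsilon_x(\ell)=0$ for $\ell<\log(1/t_0)$. Then $\int\epsilon_x^2\le C$, and

$$\exp\int_0^{\log(1/t_j)}\epsilon_x=\frac{A(t_j)}{A(t_0)}\asymp\frac{\rho(x,t_j)}{t_j}.$$

The remaining values of $r$ are covered by (6), the monotonicity of $\tau$, and the boundedness of the $\epsilon_j$. This proves (II).

**3.6 Proof of (III).**

a. Along the line $x+rv$ in $D$, the function $h_1$ is strictly increasing, while $h_2$ and $h+Mh_2$ are non-increasing. The chord argument for (5) shows that the last two are concave functions of $h_1$. Their increments from $x$, divided by $\rho(x,r)$, are thus monotone in $r$, and they are bounded by (3).

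Hence $[h(x+rv)-h(x)]/\rho(x,r)$ has a limit $d_x(h)$, and $\tau(r)/\rho(x,r)$ has a positive finite limit. It remains to show that $\tau(sr)/\tau(r)\to s$.

b. Take any sequence of values $r\to0$, and form the mappings $p\mapsto F(rp)/\tau(r)$. They fix the origin, and their first component at $(1,0)$ equals one. By (Q3) and (Q1), a subsequence converges locally uniformly to a $K$-quasiconformal mapping of the whole plane.

For the rest of the proof, $F=(T,S)$ denotes this limit. It inherits the monotonicity properties behind (4), as well as (5) and (6). So Lemma 4 applies to it at every scale.

For the original mapping, $S/T$ was monotone and bounded along each ray of slope $|\theta|\le\beta$, and so had a limit $\Theta(\theta)$ at the origin. For the limit mapping we therefore have

$$S(t,\theta t)=\Theta(\theta)\,T(t,\theta t).\tag{11}$$

Thus $k=0$, and Lemma 4 shows that $A(t)$ is the same for all good $t$. This holds for every choice of $\psi$. Hence, for almost every $|\theta|<\beta/2$, the positive quantity $T_\theta(t)\sigma_b/t$ is almost everywhere independent of $t$.

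c. At a good point $\Theta$ is differentiable, and (11) gives

$$\det DF=\frac{\Theta'(\theta)\,T_\theta(t)\,T_\theta'(t)}t,\qquad\text{so that}\qquad \frac{T_\theta(t)\,\sigma_b}t=\frac{\Theta'(\theta)\,T_\theta(t)^2}{t^2\,T_\theta'(t)}.$$

It follows that $T_\theta'/T_\theta^2=\alpha(\theta)/t^2$ for some $\alpha(\theta)>0$. By (Q2), $T_\theta$ is locally absolutely continuous on $(0,\infty)$ for almost every $\theta$. Thus $1/T_\theta(t)-\alpha(\theta)/t$ is constant. The constant is zero, because (Q3) implies $T_\theta(t)\to\infty$ as $t\to\infty$.

So $T_\theta(s)=sT_\theta(1)$ for almost every small $\theta$, and by continuity for $\theta=0$. As the original sequence was arbitrary, $\tau(sr)/\tau(r)\to s$. Theorem 1 is proved. ∎

**4.** Theorems 2 and 3 rest on one construction, which reverses Lemma 4. The difference quotient is made to drift at the rate $\epsilon$, and quasi-concavity is preserved by bending the rays by an amount quadratic in $\epsilon$ and its derivative.

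Let $n\ge2$, $r=|x|$ and $\ell=\log(1/r)$. In this section primes denote derivatives with respect to $\ell$.

**Lemma 5.** *Let $N\ge1$. Let $\epsilon$ be smooth on $\mathbb R$ and zero for $\ell\le0$. Put $\gamma=\epsilon-\epsilon^2+\epsilon'$, and suppose*

$$|\epsilon|,\ |\epsilon'|\le\frac1{10N},\qquad 8N^2\int\gamma^2\le1.\tag{12}$$

*Define*

$$R=r\exp\int_0^\ell\epsilon,\qquad q(\ell)=4N^2\int_\ell^\infty \exp\Big(\frac{\ell-s}2\Big)\gamma(s)^2\,ds,\qquad m(\ell)=1+\int_\ell^\infty q .$$

*Then $0\le q\le\frac12$ and $1\le m\le2$. For every $a\in\mathbb R^n$ with $|a|\le N$, the function*

$$h_a(x)=R\,\Big(\frac{a\cdot x}r-m\Big),\qquad h_a(0)=0,$$

*is continuous and quasi-concave on $\mathbb R^n$.*

*Proof.* a. The bounds on $q$ and $m$ follow from (12), since $\int_{\mathbb R} q=8N^2\int\gamma^2$. Also $|\gamma|\le\frac14$, and $R\to0$ as $r\to0$, which gives continuity. Differentiation yields

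$$m'=-q,\qquad m''-m'=\tfrac12q+4N^2\gamma^2.\tag{13}$$

It suffices to show that $h_a$ has no local minimum along a line missing the origin. For $h_a$ is then quasi-concave on such lines, and on the others by continuity.

b. Parametrize such a line by the polar angle $\phi$, so that $r=d/\cos\phi$ with $d>0$. Writing $\nu=\tan\phi$, we have $\ell_\phi=-\nu$ and $\ell_{\phi\phi}=-(1+\nu^2)$. The function $\alpha=a\cdot x/r$ satisfies $\alpha_{\phi\phi}=-\alpha$ and $|\alpha|,|\alpha_\phi|\le N$.

Suppose $h_a$ has a local minimum on the line, with value $c$. Put $E=c/R$ and $W=m+E$. Then

$$E'=(1-\epsilon)E,\qquad E''-E'=-\gamma E.$$

The function $Q=(h_a-c)/R=\alpha-W$ has a local minimum, equal to zero, at the same point. At that point

$$W=\alpha,\qquad \nu W'=-\alpha_\phi,\qquad -Q_{\phi\phi}=(W-W')+\nu^2(W''-W').\tag{14}$$

c. The first equation gives $|E|\le N+2$. Hence

$$W-W'=m+q+\epsilon E\ge\tfrac12.$$

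Since $W'=-q+(1-\epsilon)E$, we also have $|E|\le2(|W'|+q)$. The second equation in (14) then gives

$$\nu^2|\gamma E|\le2N|\gamma\nu|+\tfrac12q\nu^2.$$

Using (13), we obtain

$$\nu^2(W''-W')\ \ge\ 4N^2\gamma^2\nu^2-2N|\gamma\nu|\ \ge\ -\tfrac14 .$$

Thus $Q_{\phi\phi}\le-\frac14$, which is impossible at a local minimum. ∎

**5.1 Proof of Theorem 2.**

Set the given $\epsilon$ equal to zero to the left of a large number, and convolve it with a smooth probability density supported in $[0,1]$. This changes $\int_0^\ell\epsilon$ by a bounded function of $\ell$. If the number is large enough, the new function and its derivative are as small as we please, both uniformly and in $L^2$. We may therefore assume (12) with $N=5$. Put

$$f=h_{-3e_2},\qquad g_1=h_{3e_1+3e_2},\qquad g_2=h_{-3e_1+3e_2}.$$

Every non-zero Lagrangean is a positive multiple of some $h_a$ with $|a|\le5$, so (C) holds. Both $g_i$ are positive at $e_2$, so $g$ is Slater-regular. Furthermore,

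$$f+\tfrac12g_1+\tfrac12g_2=-2Rm<0\qquad\text{for }x\ne0.$$

Hence the origin is the only constrained maximizer, and with the multipliers $(\frac12,\frac12)$ it forms a non-negative saddle-point.

The origin is transversal, with $h_1=g_1$, $h_2=g_2$ and the points $e_1,-e_1,e_2$. Finally, $\rho(0,r)=R\,(3-m)$ lies between $R$ and $2R$. ∎

**5.2 Proof of the Corollary.**

Schwarz's inequality gives $|\int_0^\ell\epsilon_x|\le\sqrt{C\ell}$. So (2) follows from (I) and (II).

Let $\chi(\ell)=o(\sqrt\ell)$ be a proposed exponent. Choose positive $\ell_j$ with $\ell_{j+1}\ge2\ell_j$ and $\chi(\ell_j)+j\le2^{-j}\sqrt{\ell_j}$. Put $\epsilon=2^{1-j}/\sqrt{\ell_j}$ on $(\ell_j/2,\ell_j]$, and $\epsilon=0$ elsewhere. Then

$$\int_0^\infty\epsilon^2<\infty,\qquad \int_0^{\ell_j}\epsilon\ge\chi(\ell_j)+j.$$

For the corresponding functions of Theorem 2, the ratio of $g_1(re_1)-g_1(0)$ to $r\exp\chi(\log(1/r))$ is unbounded as $r\to0$. ∎

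**5.3 Proof of Theorem 3.**

a. For $1\le a\le a'\le2$, let $\mathcal C(a,a')$ be the class of continuous maps $\Phi=(\Phi^1,\Phi^2)$ of the plane into itself with the following property. For $|s|\le a$, the function $\Phi^2+s\Phi^1$ is quasi-concave, and is non-decreasing in every direction $d$ with $d_2\ge a'|d_1|$.

These classes are closed under locally uniform limits and increase with $a'$. The identity belongs to $\mathcal C(1,1)$. Moreover,

$$\Psi\in\mathcal C(1,a),\quad\Phi\in\mathcal C(a,a')\quad\Longrightarrow\quad\Psi\circ\Phi\in\mathcal C(1,a').\tag{15}$$

Indeed, for $|s|\le1$ the set $\{\Psi^2+s\Psi^1\ge c\}$ is closed, convex, and stable under addition of the cone $d_2\ge a|d_1|$. It is therefore an intersection of half-planes with inner normals $(s',1)$, $|s'|\le a$. Its inverse image under $\Phi$ is then an intersection of convex sets stable under the cone $d_2\ge a'|d_1|$.

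b. Fix a smooth $\epsilon_0\ge0$, zero for $\ell\le0$ and equal to $1/\ell$ for large $\ell$. Given a small $\delta>0$, take $N=3/\delta$. Choose $0<\eta\le\delta$ so small that $\epsilon=\eta\epsilon_0$ satisfies (12). Define

$$\Phi(x)=R\,\Big(\frac xr-\delta m\,e_2\Big),\qquad\Phi(0)=0.$$

For $|s|\le2$, the function $\Phi^2+s\Phi^1=\delta\,h_{(s,1)/\delta}$ is quasi-concave by Lemma 5. Away from the origin,

$$D\Phi=\frac Rr\,\big(I+O(\delta)\big),$$

uniformly in $x$. Hence, given $a<a'$, for small $\delta$ the map $\Phi$ is one-to-one, has invertible derivative off the origin, and belongs to $\mathcal C(a,a')$.

As $\delta\to0$, $\Phi$ tends to the identity locally uniformly. For each fixed $\delta$, however, $R/r\to\infty$ as $r\to0$. The translates $x\mapsto p+\Phi(x-p)$ have the same properties, with the singular point at $p$.

c. Enumerate the discs $U_1,U_2,\dots$ with rational centers and radii, and put $a_j=2-2^{-j}$. Starting with the identity $\Psi_0$, we construct maps $\Psi_j\in\mathcal C(1,a_j)$, each smooth with invertible derivative outside a finite set. Write $f_j=\Psi_j^2+\Psi_j^1$.

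Choose $p_j\in U_j$ outside the exceptional set of $\Psi_{j-1}$. Let $\Psi_j=\Psi_{j-1}\circ\Phi_j$, where $\Phi_j\in\mathcal C(a_{j-1},a_j)$ is a map from part b centered at $p_j$. By (15), $\Psi_j$ lies in the required class. Its exceptional set is finite because $\Phi_j$ is one-to-one.

The gradient of $f_{j-1}$ at $p_j$ is non-zero, and $R/r\to\infty$. Moving from $p_j$ in the direction of this gradient, we therefore find $p_j'\in U_j$ with

$$|f_j(p_j')-f_j(p_j)|>j\,|p_j'-p_j|.\tag{16}$$

We take $\Phi_j$ so close to the identity that the finitely many earlier inequalities (16) remain true for $f_j$, and that $|\Psi_j-\Psi_{j-1}|\le2^{-j}/10$ on the disc $|x|\le j+2$.

d. The $\Psi_j$ converge locally uniformly to some $\Psi\in\mathcal C(1,2)$. Put $f=\Psi^2+\Psi^1$ and $g=\Psi^2-\Psi^1$. Then (A)–(C) hold.

On $|x|\le3$, the functions $f$ and $g$ differ by at most $\frac15$ from $(e_2+e_1)\cdot x$ and $(e_2-e_1)\cdot x$ respectively. So each $x$ in the unit disc is transversal, with $h_1=f$, $h_2=g$ and the points $x+e_1$, $x-e_1$, $x+e_2$.

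In the limit, $|f(p_j')-f(p_j)|\ge j|p_j'-p_j|$ for all $j$. Every non-empty open set contains infinitely many $U_j$, of arbitrarily small diameter. Hence $f$ is Lipschitzian on no such set, and each of the open sets

$$O_i=\big\{x:\ |f(x')-f(x)|>i\,|x'-x|\ \text{ for some }x'\text{ with }|x'-x|<1/i\big\}$$

is dense. The complement of $\bigcap_iO_i$ is thus of first category.

At a point $x$ of the unit disc lying in every $O_i$, apply Theorem 1 (I) with $x_0=x$ and $h=h_1=f$. It shows that the positive quotient $[f(x+re_1)-f(x)]/r$ is unbounded as $r\downarrow0$. ∎

## References

[1] Ararat, Ç., B. Bilir and E. Mastrogiacomo, "Decomposable Sums and Their Implications on Naturally Quasiconvex Risk Measures," arXiv:2201.05686, 2022.

[2] Astala, K., T. Iwaniec and G. Martin, *Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane*, Princeton U. Press, 2009.

[3] Barron, E. N., R. Goebel and R. R. Jensen, "Functions Which Are Quasiconvex under Linear Perturbations," SIAM J. Optim., vol. 22, 2012.

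[4] Crouzeix, J.-P., "Some Differentiability Properties of Quasiconvex Functions on $\mathbb R^n$," in *Optimization and Optimal Control*, Lecture Notes in Control and Information Sciences, vol. 30, Springer, 1981.

[5] Debreu, G. and T. C. Koopmans, "Additively Decomposed Quasiconvex Functions," Math. Programming, vol. 24, 1982.

[6] Hurwicz, L., "Non-Negative Lagrangean Saddle-Points Without Assumption of Differentiability," Cowles Commission Discussion Paper, Economics No. 2110, 1954.

[7] Jeyakumar, V., W. Oettli and M. Natividad, "A Solvability Theorem for a Class of Quasiconvex Mappings with Applications to Optimization," J. Math. Anal. Appl., vol. 179, 1993.

[8] Kovalev, L. V., "Quasiconformal Geometry of Monotone Mappings," J. London Math. Soc., vol. 75, 2007.

[9] Lehto, O. and K. I. Virtanen, *Quasiconformal Mappings in the Plane*, second edition, Springer, 1973.

[10] Slater, M., "Lagrange Multipliers Revisited," Cowles Commission Discussion Paper, Mathematics No. 403, 1950.

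[11] Tanaka, T., "Generalized Quasiconvexities, Cone Saddle Points, and Minimax Theorem for Vector-Valued Functions," J. Optim. Theory Appl., vol. 81, 1994.
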